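# One Edge Can Overturn a Contractive Graph Neural Network: Worst-Case Depth Bounds for Coupled Dynamical Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The CSGNN architecture of Eliasof, Murari, Sherry and Schönlieb defends against graph attacks by evolving the node features and the adjacency matrix with two contractive dynamical systems. We determine how strong a worst-case guarantee this design can give. We consider undirected graphs, bounded input features, weights that do not depend on the attack, and step sizes that obey a stability restriction. If the adjacency matrix is fixed and the activation has a linear odd part, as LeakyReLU does, then $\Omega(n)$ layers are needed before one edge can move a constant fraction of the $n$ node outputs by a constant amount. When the adjacency matrix evolves, this depth drops to $\Theta(\log^2 n)$. We construct a two-channel CSGNN with $O(\log^2 n)$ layers, with contractive updates in both systems, whose accuracy falls from nearly one to nearly zero when one edge is inserted. The example uses a dense graph, hand-chosen weights, and a LeakyReLU modified outside $[-1,1]$. A matching upper bound holds for every nondecreasing 1-Lipschitz activation. Up to constant factors, the worst-case effect of one edge after $L\ge\log n$ layers is $\sqrt n\,\exp(-\Theta(\log^2 n/L))$ in the Frobenius norm.

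## 1 Introduction

Many Graph Neural Networks (GNNs) are discretized diffusion equations [2, 3], and the stability of diffusion is a common explanation for their robustness to changes in the graph [5]. Eliasof et al. [1] develop this idea in an architecture called CSGNN. Its feature layers are contractive in the Frobenius norm. The adjacency matrix that drives them follows a second, permutation-equivariant system, designed to be contractive in the entrywise $\ell^1$ norm.

The robustness bound in [1, Appendices F and H] is the attack budget times a constant that depends on the hidden features. This leaves open what contractivity guarantees in advance. For instance, can one edge change most of the predictions on a large graph?

We show that it can, already at polylogarithmic depth, and that the coupling of the two systems is responsible. For linear diffusion, channel mixing alone or a changing graph alone gives a sensitivity of order at most $\sqrt L$. Together, they can gather almost all of the feature energy on the two endpoints of one edge and then spread it out again, with almost no loss.

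**Main contributions.** Under the assumptions of Definition 3.1 (bounded features, a non-expanding attack and stable steps), we prove:

1. An optimal $\sqrt L$ sensitivity bound at every width, when the adjacency matrix is fixed and the activation has a linear odd part.
2. An example with $O(\log^2 n)$ layers in which one edge reverses almost all predictions. It uses the layers of [1], a modified LeakyReLU and a dense graph. If prescribed edge masks replace the adjacency system, maximum degree four suffices.
3. An upper bound for arbitrary adjacency dynamics and all nondecreasing 1-Lipschitz activations. For one edge, the construction matches it at every depth, up to constant factors and the constants in the exponent.

**Outline of the paper.** Section 2 reviews related work, and Section 3 defines the model. Section 4 states the results and explains the construction. Section 5 discusses their scope. All proofs are in the supplementary material.

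## 2 Related Work

**Stability of Graph Neural Networks.** Gama et al. [6] and Kenlay et al. [7] bound the change in the output by the norm of the input signal times an operator norm of the perturbation. Here the signal can have norm $\sqrt n$, and one edge can be a perturbation of constant operator norm. Such bounds therefore do not distinguish a local change from a global one. Song et al. [5] give small-perturbation estimates for graph diffusion, including time-dependent diffusion. Recent upper bounds cover flow models [8] and attention networks [9]. The closest work is [1], whose adjacency layers come from Maron et al. [4]. We know of no earlier matching bounds on the worst-case sensitivity of these coupled systems.

**Diffusion with several channels.** Elliptic and parabolic systems can have singularities that scalar equations cannot, as shown by De Giorgi [10], Stará, John and Malý [11], and Mooney [12]. Our example is a discrete relative of theirs. It also requires nearly lossless concentration, with coefficients generated by an equivariant contraction. Matrix-weighted diffusion on switching graphs is studied in the consensus literature [13], where the focus is convergence.

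**Origins of the tools.** Rotating a vector by a slowly turning sequence of projections is the quantum Zeno effect, which goes back to von Neumann; see [14, 15]. Our general upper bound is guided by the theory of $L^p$-dissipativity for $p$ near 2 [16, 17]. The bound for a fixed graph uses the elementary direction of Nehari's theorem [18], in the spirit of Peller's use of Hankel operators in perturbation theory [19].

## 3 Preliminaries

**Notations.** The feature matrix $\mathbf F\in\mathbb R^{n\times c}$ has rows $f_i$, which we treat as column vectors. Adjacency matrices are real and symmetric, and $\|\mathbf A\|_1=\sum_{i,j}|A_{ij}|$. We write $|\cdot|$, $\|\cdot\|_F$ and $\|\cdot\|_2$ for the Euclidean, Frobenius and spectral norms. As in [1], *contractive* means 1-Lipschitz. Logarithms are natural, and $C$ denotes an absolute constant that may change between occurrences.

**The coupled system.** Let $\sigma$ be nondecreasing and 1-Lipschitz, with odd part $\bar\sigma(t)=(\sigma(t)-\sigma(-t))/2$. On symmetric matrices, the contractive feature layer of [1], in which $\mathbf K_l=I$, is

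$$
f_i^{(l)}=f_i^{(l-1)}-2h_l\sum_{j\ne i}A^{(l-1)}_{ij}\,\mathbf W_l\,\bar\sigma\Big(A^{(l-1)}_{ij}\mathbf W_l^\top\big(f_i^{(l-1)}-f_j^{(l-1)}\big)\Big). \tag{1}
$$

The adjacency layer is

$$
\mathbf A^{(l)}=\mathbf A^{(l-1)}+h_l\,\sigma\big(M_l(\mathbf A^{(l-1)})\big), \tag{2}
$$

where $M_l$ is a permutation-equivariant linear map with nine parameters [1, Appendix B]. Our example uses only five of them:

$$
M(\mathbf A)_{ij}=k_1A_{ij}+\mathbb 1_{i=j}\Big(k_2A_{ii}+k_4\sum_mA_{im}\Big)+\frac{k_7}{n^2}\operatorname{tr}\mathbf A+\frac{k_9}{2n}(A_{ii}+A_{jj}). \tag{3}
$$

Its activation is

$$
\sigma_0(t)=\tfrac34t+\tfrac14\min\{|t|,1\}.
$$

This function meets the assumptions on the activation in [1, Theorems 4.1–4.3]. On $[-1,1]$ it equals LeakyReLU with negative slope $1/2$. Both functions have odd part $3t/4$, so they define exactly the same feature layers.

**Measuring the effect of an attack.** We compare a clean run with an attacked run, marked by a star. The runs share $\mathbf F^{(0)}$ and all network parameters. The *deviation* is

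$$
\Delta=\|\mathbf F^{(L)}-\mathbf F_*^{(L)}\|_F .
$$

At most $\Delta^2/m^2$ node outputs move by $m$ or more, so a bound on $\Delta$ limits how many confident predictions can change.

**Definition 3.1 (Admissible runs).** Put $\kappa_l=h_l\|\mathbf W_l\|_2^2$. Two runs of (1), driven by any two sequences of symmetric matrices, are *admissible with budget $\varepsilon$* if:

- **(H1)** $|f_i^{(0)}|\le1$ for all $i$.
- **(H2)** $\|\mathbf A^{(l)}-\mathbf A_*^{(l)}\|_1\le\varepsilon$ for all $l$.
- **(H3)** $\kappa_l\le1$ and $\kappa_l\sum_{j\ne i}(A_{ij}^{(l-1)})^2\le1/8$ for all $i$ and $l$, in both runs.

If one edge is changed and the adjacency layers are $\ell^1$-contractive, then (H2) holds with $\varepsilon=2$. Condition (H3) makes the feature layers contractive in the Frobenius norm (Appendix E). In particular, $\Delta\le2\sqrt n$. For $\sigma_0$, contractivity conversely forces the second inequality of (H3) with $4/3$ in place of $1/8$.

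**Definition 3.2 (One-edge sensitivity).** Consider all $L$-layer networks (1)–(2) of any width, with activation $\sigma_0$ and $\ell^1$-contractive adjacency layers. Let $S(n,L)$ be the supremum of $\Delta$ over their admissible runs on two simple $n$-node graphs that differ in one edge. Let $S_{\rm fix}(n,L)$ be the same supremum with all $M_l=0$.

## 4 Method and Results

### 4.1 Node Feature Dynamics on a Fixed Graph

We first consider the network without its adjacency system.

**Theorem 4.1 (A fixed graph gives a square-root law).** Assume that $\bar\sigma$ is linear and that, in each run, the adjacency matrix is the same in all layers. Then admissible runs with budget $\varepsilon$ satisfy

$$
\Delta\le\sqrt{8\varepsilon L}.
$$

Moreover, $S_{\rm fix}(n,L)=\Theta(\sqrt{\min\{L,n\}})$ for $n\ge2$ and $L\ge1$.

The proof is in Appendix B. The bound involves neither the hidden features, nor the width, nor the number of nodes.

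### 4.2 A Coupled Contractive System Overturned by One Edge

We now let the adjacency matrix evolve.

**Theorem 4.2 (One edge reverses almost all predictions).** Let $\delta\in(0,1)$, and let $n=2^j-2$ be sufficiently large in terms of $\delta$. There exist:

- a dense simple graph on two classes of $n/2$ nodes, with no edge between the classes;
- an attacked graph, obtained by inserting one edge;
- a network (1)–(3) with activation $\sigma_0$, two channels, $h_l\le1$, $\|\mathbf W_l\|_2\le1$ and $L\le C\delta^{-3}\log^2n$,

such that the following holds for the input features $f_i^{(0)}=(\pm1,0)$, where the sign is the class of $i$. Every adjacency layer is $\ell^1$-contractive on all matrices, the two runs are admissible with budget 2, and

$$
\|\mathbf F^{(L)}-\mathbf F^{(0)}\|_F\le\delta\sqrt n,\qquad
\|\mathbf F_*^{(L)}+\mathbf F^{(0)}\|_F\le\delta\sqrt n. \tag{4}
$$

Classification by the sign of the first channel therefore has accuracy at least $1-\delta^2$ on the clean graph, and at most $\delta^2$ on the attacked graph.

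The construction has three parts, given in Appendices C and D.

First, the adjacency system stores the node degrees on the diagonal, which does not enter (1). It uses them as addresses to connect two chosen blocks of nodes at a time.

Second, while two blocks are connected, the feature system damps one direction in channel space. We keep this direction almost orthogonal to the difference between the blocks' features. The difference then rotates, and a rotation spread over $J$ layers loses only $O(1/J)$ of its length.

Third, six such rotations move the energy from a pair of blocks into a pair of half the size. After $O(\log n)$ rotations, each taking $O(\log n)$ layers for fixed $\delta$, the energy sits on two nodes with opposite features. The attacked edge exchanges these features. Undoing the rotations then returns approximately $\mathbf F^{(0)}$ or $-\mathbf F^{(0)}$, depending on whether the edge was present.

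The dense graph is needed only in the first part.

**Corollary 4.3 (Bounded degree with edge masks).** Suppose that, in place of (2), layer $l$ uses the entrywise product of the input adjacency matrix with a prescribed symmetric 0/1 mask. Then (4) can be achieved by admissible runs on two graphs of maximum degree four that differ in one edge, with the same features and $L\le C\delta^{-1}\log^2n$.

### 4.3 Sensitivity of General Coupled Systems

No adjacency dynamics satisfying Definition 3.1 can achieve this effect at a smaller order of depth.

**Theorem 4.4 (A bound for arbitrary adjacency dynamics).** Let $\sigma$ be nondecreasing and 1-Lipschitz. Admissible runs with budget $\varepsilon>0$ satisfy:

1. $\Delta\le6\sqrt\varepsilon\,(3/2)^L$. If there is only one channel, then $\Delta\le6\sqrt{\varepsilon L}$.
2. If $0<\log\frac{n}{\varepsilon L}\le36L$, then
$$
\Delta^2\le6n\exp\Big(-\frac{1}{216L}\log^2\frac n{\varepsilon L}\Big).
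$$

The proof is in Appendix E. In Appendix F, we run the construction with fewer or coarser rotations to obtain the dependence on depth in the whole range.

**Theorem 4.5 (Worst-case sensitivity at every depth).** For all sufficiently large $n$,

$$
\begin{aligned}
C^{-1}e^{L/C}&\le S(n,L)\le Ce^{CL} &&\text{if }1\le L\le\log n,\\
C^{-1}\sqrt n\,e^{-C\log^2n/L}&\le S(n,L)\le C\sqrt n\,e^{-\log^2n/(CL)} &&\text{if }L\ge\log n.
\end{aligned}
$$

Thus $S(n,L)=\Omega(\sqrt n)$ exactly when $L=\Omega(\log^2n)$. In contrast, $S_{\rm fix}(n,L)=\Omega(\sqrt n)$ exactly when $L=\Omega(n)$.

## 5 Summary and Discussion

At depth $\log^2n$, the worst-case effect of one edge is $\Theta(\log n)$ with a fixed adjacency matrix and $\Theta(\sqrt n)$ with contractive adjacency dynamics. The feature-dependent constant in the bound of [1] must therefore be of order at least $\sqrt n$ for some networks of this depth. Under Definition 3.1, no one-edge guarantee can improve on Theorem 4.5 except in the constants.

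These are worst-case statements. We do not claim that training finds our weights, and the results do not conflict with the experiments in [1]. The upper bounds rely on (H3), which restricts the steps more than contractivity alone does. Our adjacency layers use both a convex and a concave corner of $\sigma_0$. We leave open whether Theorem 4.2 holds with an unmodified LeakyReLU in (2).

---

# Supplementary Material

## A Contractivity of the adjacency layers

Write $\Sigma=\sum_{i\ge2}|k_i|$. The sufficient condition stated in [1, Theorem 4.3] is $\Sigma\le-k_1$ and $h\le2/(|k_1|+\Sigma)$. It does not ensure contractivity for nonlinear activations. Take LeakyReLU with negative slope $a<1$, and set $k_1=-1$, $k_4=1$, $h=1$. The layer fixes $0$ and maps the adjacency matrix of any simple graph to a matrix of norm $(2-a)\|\mathbf A\|_1$.

Our layers satisfy that condition, but we check their contractivity directly. Parameters that are not mentioned are zero.

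**Lemma A.1.** With activation $\sigma_0$, the layer (2)–(3) is $\ell^1$-contractive in each of the following cases:

1. $k_1=-K$, $hK\le1$ and $\Sigma\le K/2$.
2. $k_1=-1$, $k_2=1$ and $h=1$.

We call the second layer a *cut*. It fixes the diagonal and maps each off-diagonal entry $x\in[-1,1]$ to $x_+/2$, where $x_+=\max\{x,0\}$.

*Proof.* The difference quotients of $\sigma_0$ lie in $[1/2,1]$. Each map multiplying a parameter in (3) has $\ell^1$ operator norm at most one. In case 1, an input difference $\mathbf E$ therefore gives an output difference of norm at most
$$
(1-hK/2)\|\mathbf E\|_1+h\Sigma\|\mathbf E\|_1\le\|\mathbf E\|_1.
$$
In case 2, the diagonal is fixed, and the other entries undergo the 1-Lipschitz map $x\mapsto x+\sigma_0(-x)$. ∎

## B Proof of the bound for a fixed graph

For a layer with $\kappa=\kappa_l$, define the *conductances* $w_{ij}=2\kappa A_{ij}^2$ for $i\ne j$, and define $w_{*ij}$ in the same way. By (H3), $\kappa|A_{ij}|\le1/\sqrt8$ for $i\ne j$ in both runs. With (H2), this gives

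$$
\sum_jw_{ij}\le\tfrac14,\qquad\sum_jw_{*ij}\le\tfrac14,\qquad\sum_{i<j}|w_{ij}-w_{*ij}|\le\varepsilon. \tag{5}
$$

Let $\mathcal L_w$ be the graph Laplacian with edge weights $w$.

*Proof of Theorem 4.1.* Write $\bar\sigma(t)=\beta t$ with $0\le\beta\le1$. Use the conductances of a layer with $\kappa=\max_l\kappa_l$, which we may assume is positive. Set
$$
\mathbf P=I-\mathcal L_w,\qquad \mathbf Q_l=\beta h_l\mathbf W_l\mathbf W_l^\top/\kappa .
$$
Then $\mathbf P$ is stochastic, $0\preceq\mathbf Q_l\preceq I$, and
$$
\mathbf F^{(l)}=\mathbf F^{(l-1)}(I-\mathbf Q_l)+\mathbf P\mathbf F^{(l-1)}\mathbf Q_l .
$$
Hence $\mathbf F^{(L)}=\sum_k\mathbf P^k\mathbf F^{(0)}\mathbf C_k$, where
$$
\mathbf C(\zeta)=\sum_k\mathbf C_k\zeta^k=\prod_{l=1}^L(I-\mathbf Q_l+\zeta\mathbf Q_l).
$$
For $|\zeta|=1$, each factor is normal with eigenvalues in the closed unit disc. Thus $\|\mathbf C(\zeta)\|_2\le1$.

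We compare both runs with a third one. Let $\hat w=\max\{w,w_*\}$, $\hat{\mathbf P}=I-\mathcal L_{\hat w}$ and $\hat{\mathbf F}=\sum_k\hat{\mathbf P}^k\mathbf F^{(0)}\mathbf C_k$. By (5), $0\preceq\hat{\mathbf P}\preceq I$. The matrix $\mathbf E=\mathbf P-\hat{\mathbf P}=\mathcal L_{\hat w-w}$ satisfies $0\preceq\mathbf E\preceq I-\hat{\mathbf P}$.

Fix $\mathbf X$ with $\|\mathbf X\|_F=1$. For $0\le i,j<L$, put $\mathbf X_i=\mathbf E^{1/2}\hat{\mathbf P}^i\mathbf X$ and $\mathbf Y_j=\mathbf E^{1/2}\mathbf P^j\mathbf F^{(0)}$. The identity $\mathbf P^k-\hat{\mathbf P}^k=\sum_{i+j=k-1}\hat{\mathbf P}^i\mathbf E\mathbf P^j$ gives
$$
\langle\mathbf X,\mathbf F^{(L)}-\hat{\mathbf F}\rangle=\sum_{i,j}\langle\mathbf X_i,\mathbf Y_j\mathbf C_{i+j+1}\rangle .
$$
The right side is the average over $|\zeta|=1$ of
$$
\zeta^{-1}\operatorname{tr}\Big[\Big(\sum_i\zeta^{-i}\mathbf X_i\Big)^{\!\top}\Big(\sum_j\zeta^{-j}\mathbf Y_j\Big)\mathbf C(\zeta)\Big].
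$$
By Cauchy–Schwarz and Parseval, its square is at most $\sum_i\|\mathbf X_i\|_F^2\cdot\sum_j\|\mathbf Y_j\|_F^2$. The first sum is at most $\sum_i\langle\mathbf X,\hat{\mathbf P}^{2i}(I-\hat{\mathbf P})\mathbf X\rangle\le1$. The rows of $\mathbf P^j\mathbf F^{(0)}$ have norm at most one, so $\|\mathbf Y_j\|_F^2\le4\sum_{u<v}(\hat w-w)_{uv}$. Therefore
$$
\|\mathbf F^{(L)}-\hat{\mathbf F}\|_F^2\le4L\sum_{u<v}(\hat w-w)_{uv}.
$$
The same argument applies to the attacked run. Since $(\hat w-w)+(\hat w-w_*)=|w-w_*|$, we obtain $\Delta^2\le8\varepsilon L$.

For the lower bound, take two complete binary trees with $N$ nodes each, and leave any other nodes isolated. Give the trees the scalar features $1$ and $-1$. The attack joins the roots. With $\mathbf W_l=1$ and $h_l=1/24$, the runs are admissible and the clean features never change.

The attacked features on the trees are $(u,-u)$, where $u^{(l)}=(I-\mathbf H/16)u^{(l-1)}$, $\|\mathbf H\|_2\le6$, and
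$$
\langle u,\mathbf Hu\rangle=2u_{\rm root}^2+\sum_{\text{tree edges }ij}(u_i-u_j)^2 .
$$
Write $u_v=\sum_jd_j$, where $d_0=u_{\rm root}$ and $d_j$ is the increment at depth $j$ on the path to $v$. Then $u_v^2\le2\sum_j2^jd_j^2$. A subtree rooted at depth $j$ has at most $2^{-j}N$ nodes, so $|u|^2\le2N\langle u,\mathbf Hu\rangle$.

If $L\ge32N$, it follows that $|u^{(L)}|\le\sqrt N/e$, and so $\Delta\ge\sqrt N/2$. We choose the largest $N=2^j-1$ with $N\le\min\{L/32,n/2\}$. If $L<32$, then $N=1$ gives $\Delta\ge1/8$. ∎

## C Switching edges with the adjacency dynamics

In Appendices C, D and F, the activation is $\sigma_0$ and $n$ is sufficiently large.

**The graph.** Let $R$ be the largest integer with $2^{R+2}-2\le n$. Split the nodes into classes $+$ and $-$ whose sizes differ by at most one. In each class, choose disjoint *blocks* $V_0^\pm,\dots,V_R^\pm$ with $|V_t^\pm|=2^t$. Write $V_0^+=\{r\}$ and $V_0^-=\{r'\}$.

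Let $q=e^{-1/20}$. Give the nodes of $V_t^+$ the code $q^{2t}$, those of $V_t^-$ the code $q^{2t+1}$, and any remaining nodes the code $0$. Let $D_i$ be the largest even integer not exceeding $n(1+\text{code of }i)/8$.

We realize these degrees by a simple graph inside each class. The Erdős–Gallai theorem [20] says that a nonincreasing sequence $d_1,\dots,d_m$ of nonnegative integers with even sum is realizable if, for all $j$,
$$
\sum_{i\le j}d_i\le j(j-1)+\sum_{i>j}\min\{d_i,j\}.
$$
Here $m\ge(n-1)/2$, and the degrees lie between $b=n/8-2$ and $a=n/4$. For $j\le b$, the inequality follows from $a\le m-1$. For $j>b$, it follows from $j^2-(a+b+1)j+mb\ge0$, which holds because $(a+b+1)^2\le4mb$.

The attack inserts the edge $rr'$.

**Addresses.** Put $p_i=8D_i/n-1$ and $s_{ij}=p_i+p_j\in[-1,2]$. The number $p_i$ is constant on each block and lies within $16/n$ of the code. Since $q-q^2>1/25$,

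$$
s_{ij}\le s_{rr'}-\tfrac1{25}\quad\text{for every other pair of distinct nodes.} \tag{6}
$$

For $1\le t\le R$, a *link of level $t$* is one of the pairs $(V_t^+,V_t^-)$, $(V_t^+,V_{t-1}^+)$ and $(V_t^-,V_{t-1}^-)$. All node pairs joining the two blocks of a link have the same value $s_{ij}=s^\circ$. There is an absolute $g_0\in(0,1)$ such that

$$
|s_{ij}-s^\circ|\ge g_0q^{2t}\quad\text{for all other node pairs.} \tag{7}
$$

To see this, consider the numbers $q^a+q^b$ with $a,b\in\mathbb Z\cup\{\infty\}$, where $q^\infty=0$. They accumulate only at $0$ and at powers of $q$. Since $q$ is transcendental, $1+q$ and $1+q^2$ are isolated points of this set, each with a unique representation up to order. Scaling by a power of $q$ proves (7) for the codes. The rounding errors are $O(1/n)=o(q^{2R})$, so (7) follows after decreasing $g_0$.

Call a matrix *idle* if it is diagonal. Say that it *displays* a link $(U,V)$ with weight $x$ if its off-diagonal entries equal $x$ between $U$ and $V$ and vanish elsewhere.

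**Proposition C.1.** There are absolute constants $\xi_0,x_0\in(0,1)$ with the following property. Let $\xi\le\xi_0$ be a power of $1/2$. Take any list of links with at most twelve entries of each level. Then there are $\ell^1$-contractive layers (2)–(3), with $h\le1$, such that:

1. The clean matrix is idle after $O(\log(1/\xi))$ layers.
2. For each link $(U,V)$ in turn, nine layers make the clean matrix display it with a weight $x$ satisfying $x^2(|U|+|V|)\ge x_0$. Nine more layers make it idle again.
3. At each of these moments, the attacked entry at $rr'$ is within $1/n$ of a number $y\in[\xi/8,\xi/2]$. Every other off-diagonal attacked entry is within $1/n$ of the clean entry.

*Proof.* We follow the clean run. In each layer below, an off-diagonal entry is updated by a scalar map that depends on the clean diagonal. We define $y$ by applying the maps of the pair $rr'$ to the initial value $1$ instead of $0$.

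*Step 1: storing the degrees.* Apply the layer with $k_1=-1$, $k_4=1/2$ and $h=1$. It halves the off-diagonal entries and sets $A_{ii}=3D_i/8+1/4$. Thus

$$
A_{ii}=n(u+vp_i),\qquad u,v\in[\tfrac1{32},\tfrac1{16}], \tag{8}
$$

where at this point $v=3/64$ and $u=3/64+1/(4n)$.

*Step 2: bias layers.* Let $\theta=10^{-3}$, and let $b(s)=b_0+b_1s$ with $|b_0|,|b_1|\le\theta$. For $K\ge1$ and $0<\eta\le1$, set $k_1=-K$ and $h=\eta/K$. Under (8), we can choose $k_7$ and $k_9$ so that the layer is

$$
A_{ij}\mapsto A_{ij}+\frac\eta K\,\sigma_0\big(K(b(s_{ij})-A_{ij})\big). \tag{9}
$$

Indeed, we need $k_9v/2=Kb_1$ and $k_7\operatorname{tr}\mathbf A/n^2+k_9u=Kb_0$. Since $\operatorname{tr}\mathbf A/n^2\ge1/64$, the solution has $|k_7|+|k_9|\le384\theta K\le K/2$. Lemma A.1 applies.

We call $\eta$ the *cost* of this layer. On the diagonal, the argument of $\sigma_0$ is below $-1$, where $\sigma_0$ is affine. Hence $A_{ii}$ remains affine in $p_i$, and $u,v$ change by at most $\eta/10$. We will keep the total cost at most $1/10$, so (8) holds throughout.

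*Step 3: erasing the graph.* Apply cuts until the edges have weight $\xi$. Then apply (9) with $K=1$, $b(s)=\theta(s-s_{rr'})/2$ and $\eta=100\xi/\theta$. An off-diagonal entry $x\in\{0,\xi\}$ becomes
$$
(1-\eta/2)x+\eta\theta(s_{ij}-s_{rr'})/4 .
$$
By (6), every clean off-diagonal entry is now in $[-1,0]$. One more cut makes the matrix idle and leaves $y\in[\xi/4,\xi/2]$. For small $\xi_0$, this step costs at most $1/20$.

*Step 4: creating a corner.* For an affine function $\ell$ and $0<|\nu|\le1/4$, define
$$
T_{\ell,\nu}(x)=x+\nu\,(\ell(s)-x)_+ .
$$
Let $\theta_1=\theta/1000$, and assume that the coefficients of $\ell$ have modulus at most $\theta_1$. We claim that three bias layers, of total cost at most $12|\nu|$, implement $x\mapsto\rho\,T_{\ell,\nu}(x)$ for all $|x|\le\theta_1$ and $s\in[-1,2]$. Here $\rho\le1$ is a constant, and $1-\rho$ is at most the cost.

In the first layer, take $K=100/\theta$, so that $K|\ell(s)-x|<1$. Use $b=\ell$ if $\nu>0$, and $b=\ell+1/K$ if $\nu<0$. The outputs in the two cases are
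$$
(1-\tfrac\eta2)x+\tfrac\eta2(\ell-x)_++\tfrac\eta2\ell,
\qquad
(1-\eta)x-\tfrac\eta4(\ell-x)_++\eta(\ell+\tfrac1K).
$$
Choose $\eta=2\nu/(1+\nu)$ and $\eta=4|\nu|/(1+4|\nu|)$, respectively. The output is then $\rho_1T_{\ell,\nu}(x)+\eta\,e(s)$, where $1-\eta\le\rho_1\le1$ and $e$ is affine with coefficients of modulus at most $\theta/50$. This output lies between $x$ and $b(s)$, so its modulus is at most $\theta/50$.

The next two layers remove $e$. They use $K=1$, the same $\eta$, and the biases
$$
b'=\theta/4,\qquad b''=-(1-\tfrac\eta2)\big(\tfrac\theta2+2(1-\eta)e\big).
$$
Both are allowed in Step 2. The first lies above the current entries and the second lies below them. The layers therefore act as $x\mapsto(1-\eta)x+\eta b'$ and $x\mapsto(1-\eta/2)x+\eta b''/2$. The affine terms cancel, which proves the claim with $\rho=\rho_1(1-\eta)(1-\eta/2)$.

Since $T_{\rho\ell,\nu}(\rho x)=\rho T_{\ell,\nu}(x)$, we can compose these maps by rescaling each new line by the factor accumulated so far. That factor stays in $[9/10,1]$, and we omit it in the next step.

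*Step 5: displaying a link.* Consider a link of level $t$ with value $s^\circ$. Put $g=g_0q^{2t}$, $\lambda=\theta_1/4$ and $\nu=\nu_0q^{2t}$, where $\nu_0$ is a small absolute constant. Starting from $x=0$, apply $T_{\ell_1,\nu_1}$, $T_{\ell_2,\nu_2}$ and $T_{\ell_3,\nu_3}$, where
$$
\begin{aligned}
\ell_1&=\lambda(s^\circ+g-s), & \nu_1&=\nu,\\
\ell_2&=\nu\lambda g+\lambda(s^\circ-s), & \nu_2&=-2\nu/(1-\nu),\\
\ell_3&=\lambda(s^\circ-g-s), & \nu_3&=\nu/(1+\nu).
\end{aligned}
$$
The first map gives $x=\nu\lambda(s^\circ+g-s)_+$. The second acts only on $s<s^\circ$, where it reverses the slope. The third acts only on $s<s^\circ-g$, where it restores the value zero. All these values have modulus at most $\theta_1$, and the result is
$$
x(s)=\nu\lambda\,(g-|s-s^\circ|)_+ .
$$
By (7), this displays the link with weight at least $q^{4t}/C$. Since $2q^8>1$, we have $x^2(|U|+|V|)\ge x_0$ for an absolute $x_0$.

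The inverse of $T_{\ell,\nu}$ is $T_{\ell,-\nu/(1-\nu)}$. Applying the three inverses in reverse order makes the matrix idle again. The eighteen layers cost at most $C\nu_0q^{2t}$. For small $\nu_0$, the whole list therefore costs at most $1/20$.

By (6) and (7), $s_{rr'}\ge s^\circ+g$, so all three lines are nonpositive at $s_{rr'}$. If $\xi_0\le\theta_1$, then $y$ changes only by the accumulated factor. It thus lies in $[\xi/8,\xi/2]$ at the stated moments.

*Step 6: the attacked run.* By contractivity, the two diagonals always differ by at most $2$ in $\ell^1$. At an off-diagonal position, the biases computed from them therefore differ by at most $1/n$. The update (9) makes the new difference of entries a convex combination of the old difference and the difference of biases. Off the diagonal, the first layer and the cuts have the same form with zero bias in both runs. Induction gives assertion 3, where at $rr'$ we compare the attacked entry with $y$. ∎

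## D Concentrating the node features

The layers of Proposition C.1 use $\mathbf W_l=0$ and leave the features unchanged. Between them, we insert *feature layers*, which use $M_l=0$ and leave the adjacency matrix unchanged. Since $\bar\sigma_0(t)=3t/4$, feature layers are real-linear in $\mathbf F$. We identify $\mathbb R^2$ with $\mathbb C$.

**Lemma D.1 (Rotation by damping).** Let $\gamma,\tau\in(0,1)$, $z\in\mathbb C$ and $|\omega|=1$. There are $J=\lceil25/(\gamma\tau)\rceil$ real matrices of the form $I-\gamma uu^\top$, with $|u|=1$, whose product maps $z$ to $\rho\omega z$ for some $\rho\in[1-\tau,1]$.

*Proof.* As $u$ varies, $uu^\top z$ traces the circle with diameter $[0,z]$. One factor can therefore multiply the current vector by
$$
\zeta=1-\tfrac\gamma2+\tfrac\gamma2e^{i\chi}
$$
for any $\chi$. By reflection, we may assume that $\omega=e^{i\vartheta}$ with $0\le\vartheta\le\pi$. For $0\le\chi\le\pi/2$, we have $\arg\zeta\ge\operatorname{Im}\zeta\ge\gamma\chi/\pi$. By continuity, some $\chi\le\pi^2/(\gamma J)$ gives $\arg\zeta=\vartheta/J$. Finally, $1\ge|\zeta|\ge1-\gamma\chi^2/4$, so
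$$
|\zeta|^J\ge1-\frac{\pi^4}{4\gamma J}\ge1-\tau.\qquad ∎
$$

**Gates.** Suppose that the features are constant on each block of a link $(U,V)$, with values $f_U$ and $f_V$. The *gate* with phase $\omega$ preserves the mean over $U\cup V$, multiplies $f_U-f_V$ by $\omega$, and fixes all other nodes. It preserves the Frobenius norm, and its inverse is the gate with phase $\bar\omega$.

When the link is displayed with weight $x$, a feature layer with $\mathbf W=uu^\top$ preserves this mean. It applies $I-\gamma uu^\top$ to $f_U-f_V$, where
$$
\gamma=\tfrac32hx^2(|U|+|V|).
$$
We always choose $h$ so that $\gamma=x_0/200$. By Lemma D.1, $O(1/\tau)$ layers then implement a gate on a prescribed input $\mathbf F$, with error at most $\tau\|\mathbf F|_{U\cup V}\|_F$. By linearity, the same layers work for $-\mathbf F$.

This choice gives $h\le1/200$ and $h\sum_{j\ne i}A_{ij}^2\le1/200$. For any one-edge attack, it follows that
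$$
h\sum_{j\ne i}A_{*ij}^2\le2h\sum_{j\ne i}A_{ij}^2+8h\le\tfrac18 .
$$
So (H3) holds. It also holds when the clean matrix is idle, $h=1/200$ and $\|\mathbf W\|_2\le1$.

**Lemma D.2 (Merging a level).** Suppose that the features on $(V_t^+,V_t^-,V_{t-1}^+,V_{t-1}^-)$ are $(a,-a,b,-b)$. Six gates on links of level $t$ transform them into $(0,0,b',-b')$, where $|b'|^2=2|a|^2+|b|^2$.

*Proof.* A gate on $(V_t^+,V_t^-)$ multiplies $a$ by any chosen phase. Applying gates with the same phase $\omega$ to $(V_t^+,V_{t-1}^+)$ and $(V_t^-,V_{t-1}^-)$ gives
$$
B_\omega(a,b)=\Big(\frac{2a+b+\omega(a-b)}3,\ \frac{2a+b-2\omega(a-b)}3\Big).
$$
Call $(a,b)$ *balanced* if $2|a|^2=|b|^2$. The map $B_1$ is the identity. If $\operatorname{Re}(a\bar b)=0$, direct expansion shows that $B_{-1}$ multiplies $2|a|^2-|b|^2$ by $-7/9$. By continuity, some $B_\omega(a,b)$ is then balanced.

First change the phase of $a$ to obtain $\operatorname{Re}(a\bar b)=0$, and apply such a $B_\omega$. The same argument gives $\omega'$ such that $B_{\omega'}(0,1)$ is balanced. Choose $b'$ so that $B_{\omega'}(0,b')$ agrees with the current state in its second coordinate. Both states are balanced, so a phase change makes their first coordinates agree as well. Finally, apply $B_{\omega'}^{-1}$. This uses $1+2+1+2$ gates, and preservation of the norm determines $|b'|$. ∎

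*Proof of Theorem 4.2.* Here $n=2^{R+2}-2$, so the blocks cover all nodes. Apply Lemma D.2 for $t=R,\dots,1$. These $6R$ ideal gates take $\mathbf F^{(0)}$ to a state $\mathbf F^\circ$ that is supported on $r,r'$ and has opposite values there.

After the initial layers of Proposition C.1, the network has three stages.

1. It implements the $6R$ gates with accuracy $\tau=\delta/(24R)$, each for its ideal input.
2. With the clean matrix idle, it applies $J'$ feature layers with $h=1/200$. We choose them by Lemma D.1 with $z=f^\circ_r-f^\circ_{r'}$, $\omega=-1$, $\gamma=3hy^2$ and accuracy $\delta/8$. On the graph consisting only of $rr'$ with weight $y$, they map $\mathbf F^\circ$ to within $\delta\sqrt n/8$ of $-\mathbf F^\circ$. Here $J'\le C/(\xi^2\delta)$.
3. It implements the inverse gates in reverse order with accuracy $\tau$, each for its ideal clean input.

This uses twelve links of each level. Stages 1 and 3 contain $L_1\le CR^2/\delta$ feature layers in total.

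All feature layers are linear contractions, so the final error is at most the sum of the errors made on the ideal states. In the clean run, stage 2 is the identity. The clean error is therefore at most $12R\tau\sqrt n=\delta\sqrt n/2$.

In the attacked run, we use the same ideal states in stage 1 and their negatives in stage 3. A feature layer in these stages differs from its clean version, in operator norm, by at most
$$
3h\max_i\sum_{j\ne i}|A_{*ij}^2-A_{ij}^2|\le C(\xi^2+n^{-1/2}).
$$
This follows from Proposition C.1(3) and the Cauchy–Schwarz bound $h\sum_{j\ne i}|A_{ij}|\le\sqrt n$. Similarly, a layer in stage 2 differs by at most $C/n$ from the layer on the single edge of weight $y$. Hence
$$
\frac{\|\mathbf F_*^{(L)}+\mathbf F^{(0)}\|_F}{\sqrt n}
\le\frac\delta2+\frac\delta8+CL_1(\xi^2+n^{-1/2})+\frac{CJ'}n .
$$
Choose the largest power of $1/2$ with $\xi\le\xi_0$ and $CL_1\xi^2\le\delta/8$. Then $J'=O(R^2/\delta^3)$, and the right side is at most $\delta$ for large $n$. The adjacency layers add $O(R+\log(1/\xi))$ to the depth, so $L=O(\delta^{-3}\log^2n)$. ∎

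*Proof of Corollary 4.3.* Let $V_t^\pm$ be the nodes at depth $t$ in two complete binary trees. Join each non-root node to its copy in the other tree. The attack joins the roots, and all degrees are at most four.

To implement a gate, mask all edges except those between its two blocks. What remains is a disjoint union of identical single edges or identical two-leaf stars. With $h=1/16$, condition (H3) holds, and $\gamma$ equals $3/16$ or $9/32$. In stage 2, mask everything except $rr'$.

The preceding proof applies with $y=1$. The two runs use identical layers in stages 1 and 3, so the perturbation terms vanish. The depth is $O(R^2/\delta)$. ∎

## E Proof of the bound for arbitrary adjacency dynamics

We write a layer as an average of operations on two nodes. An *exchange* is a move $(u,v)\mapsto(u-g,v+g)$, where $g=\frac12\mathbf Q(u-v)$ for some $0\preceq\mathbf Q\preceq I$. Since $\langle g,u-v\rangle\ge2|g|^2$, it satisfies

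$$
|u-g|^2+|v+g|^2\le|u|^2+|v|^2-2|g|^2,\qquad |g|\le\max\{|u|,|v|\}. \tag{10}
$$

Put $d_i=f_i-f_{*i}$ and $z_i=f_i+f_{*i}$. A *common move* at $\{i,j\}$ is an exchange on $(d_i,d_j)$ together with an exchange on $(z_i,z_j)$. A *one-sided move* is an exchange on the features of one run that leaves the other run unchanged.

**Lemma E.1.** For each layer of a pair of runs satisfying (H2) and (H3), there is a family of weighted moves with these properties:

1. The weights at any node sum to at most one.
2. The weights of the one-sided moves sum to at most $2\varepsilon$.
3. For every convex $\Phi$, the change of $\sum_i\Phi(f_i,f_{*i})$ in the layer is at most the weighted sum of its changes under the individual moves.

*Proof.* We may assume $\kappa>0$. Put $\mathbf U=\mathbf W/\|\mathbf W\|_2$. With the conductances of (5), equation (1) becomes $f_i\mapsto f_i-\sum_j\Gamma_{w_{ij}}(f_i-f_j)$, where
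$$
\Gamma_w(v)=\mathbf U\psi_w(\mathbf U^\top v),\qquad\psi_w(t)=2ha\,\bar\sigma(at),\qquad a=\sqrt{w/(2h)} .
$$
The function $\psi_w$ is odd, nondecreasing and $w$-Lipschitz. For $a\ge a'\ge0$ and $t\ge0$,
$$
a\bar\sigma(at)-a'\bar\sigma(a't)=(a-a')\bar\sigma(at)+a'\big(\bar\sigma(at)-\bar\sigma(a't)\big)\in[0,(a^2-a'^2)t].
$$
Taking difference quotients in each coordinate gives, for $w\ge w'$,
$$
\Gamma_w(v)\pm\Gamma_w(v')=w\,\mathbf Q_\pm(v\pm v'),\qquad\Gamma_w(v)-\Gamma_{w'}(v)=(w-w')\mathbf Qv .
$$
The matrices $\mathbf Q_\pm$ and $\mathbf Q$ depend on the arguments and lie between $0$ and $I$.

For a pair $\{i,j\}$, let $m=\min\{w_{ij},w_{*ij}\}$. The contribution of $\Gamma_m$ to the two runs is $2m$ times the displacement of a common move. The remaining contribution is $2|w_{ij}-w_{*ij}|$ times the displacement of a one-sided move.

The weights at $i$ sum to $2\sum_j\max\{w_{ij},w_{*ij}\}$, so assertions 1 and 2 follow from (5). The new state of each node is thus a convex combination of its old state and its states after the individual moves. Jensen's inequality gives assertion 3. ∎

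With equal adjacency matrices and $\Phi=|d|^2$, the lemma and (10) show that (H3) implies Frobenius contractivity.

*Proof of Theorem 4.4(1).* Let $B_l$ be the largest row norm in either run after layer $l$. Since $|\Gamma_w(v)|\le w|v|$, (5) gives $B_l\le(3/2)^l$. With one channel, every new value is a convex combination of old values, so $B_l\le1$.

Take $\Phi=|d|^2$. A common move does not increase its sum. After a one-sided move in layer $l+1$, both nodes have $|d|\le3B_l$, so the sum increases by at most $18B_l^2$. Therefore $\Delta^2\le36\varepsilon\sum_{l<L}B_l^2$, which gives both bounds. ∎

*Proof of Theorem 4.4(2).* For $0<\alpha\le1$ and $\Lambda>0$, define
$$
\mu(t)=\min\{1,(t/\Lambda)^\alpha\},\qquad\phi(t)=\int_0^t2s\mu(s)\,ds,\qquad\Phi=|d|^2+\phi(|z|).
$$
The function $\Phi$ is convex. We use three elementary facts:
$$
\mu(s)\ge(s/t)^\alpha\mu(t)\ \ (s\le t),\qquad\tfrac23t^2\mu(t)\le\phi(t)\le t^2\mu(t),\qquad s(1-s^\alpha)\le\alpha/e\ \ (0\le s\le1).
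$$

*Common moves.* The term $|d|^2$ does not increase in total. Let $g$ be the displacement of $z$, and put $\rho=\max\{|z_i|,|z_j|\}$ and $\bar\mu=\mu(2\rho)$. By (10), both points stay in the ball of radius $2\rho$. On this ball, $\phi(|z|)-\bar\mu|z|^2$ has Lipschitz constant at most
$$
\max_{t\le2\rho}2t(\bar\mu-\mu(t))\le2\alpha\rho\bar\mu .
$$
By (10), the move increases the sum of $\Phi$ by at most
$$
\bar\mu\big(-2|g|^2+4\alpha\rho|g|\big)\le2\alpha^2\rho^2\bar\mu\le6\alpha^2\phi(\rho)\le6\alpha^2\big(\phi(|z_i|)+\phi(|z_j|)\big).
$$

*One-sided moves.* Write
$$
\Phi=2|f|^2+2|f_*|^2-\big(|z|^2-\phi(|z|)\big).
$$
The last bracket is $\Lambda$-Lipschitz in $z$, because $2t(1-\mu(t))\le2\alpha\Lambda/e$. By (10), the move increases the sum of $\Phi$ by at most $-4|g|^2+2\Lambda|g|\le\Lambda^2/4$.

Let $E_l$ be the sum of $\Phi$ over the nodes after layer $l$. Lemma E.1 gives
$$
E_l\le(1+6\alpha^2)E_{l-1}+\varepsilon\Lambda^2/2,\qquad E_0\le n\phi(2)\le4n(2/\Lambda)^\alpha .
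$$
Put $N=n/(\varepsilon L)>1$ and $\Lambda=2N^{1/3}$. Then
$$
\Delta^2\le E_L\le e^{6\alpha^2L}\big(4nN^{-\alpha/3}+2nN^{-1/3}\big)\le6n\,e^{6\alpha^2L}N^{-\alpha/3}.
$$
The choice $\alpha=\log N/(36L)$ proves the claim. ∎

## F Proof of the sensitivity at every depth

*Proof of Theorem 4.5.* The upper bound for $L\le\log n$ is Theorem 4.4(1) with $\varepsilon=2$. For $\log n\le L\le\log^2n$, use Theorem 4.4(2) and $\log(n/2L)\ge\frac12\log n$. For larger $L$, use $\Delta\le2\sqrt n$.

For the lower bounds, take the graph of Appendix C, with features $\pm1\in\mathbb C$ according to the class. Fix $\xi\le\xi_0$ to be an absolute constant. Let $1\le T\le R$ and $0<\tau\le1/48$.

We merge the levels $t=T,\dots,1$, implementing each gate with accuracy $\tau$. At each level, we choose the six gates of Lemma D.2 for the actual clean state at the start of that level. The two gates forming a map $B_\omega$ use the same $\gamma$ and the same vectors $u$. The clean features on $V_t^+$ and $V_t^-$ are therefore exactly opposite after each such pair of gates.

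Level $t$ thus starts from a state $(a_t,-a_t,1,-1)$, with $a_T=1$. Its clean layers act only on these four blocks, and its relative error on them is at most $6\tau$. Consequently,
$$
|a_{t-1}|\ge(1-6\tau)\sqrt2\,|a_t|,\qquad\text{so}\qquad|a_0|\ge2^{T/2}e^{-12\tau T}\ge1 .
$$

Let $\Delta$ be the deviation at this point, when the clean matrix is idle. Append one feature layer with $\mathbf W=I$ and $h=1/200$, and let $\Delta'$ be the new deviation. The clean features do not move.

In the attacked run, $A_{*rr'}\ge\xi/16$ and $|f_{*r}-f_{*r'}|\ge2(|a_0|-\Delta)$. The other off-diagonal entries in row $r$ have modulus at most $1/n$, and all feature rows have norm at most $\sqrt n$. The displacement of $f_{*r}$ is at most $\Delta+\Delta'$, so
$$
\Delta+\Delta'\ge3h(\xi/16)^2(|a_0|-\Delta)-n^{-1/2}.
$$
Hence $\max\{\Delta,\Delta'\}\ge|a_0|/C$.

Both networks have at most $C_0T/\tau$ layers for an absolute $C_0\ge1$, and we can pad them with identity layers. We have shown that
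$$
S(n,L)\ge C^{-1}2^{T/2}e^{-12\tau T}\qquad\text{whenever }L\ge C_0T/\tau .
$$

- If $L\ge48C_0R$, take $T=R$ and $\tau=C_0R/L$. Since $2^R\ge n/8$, this gives $S(n,L)\ge C^{-1}\sqrt n\,e^{-C\log^2n/L}$.
- If $48C_0\le L<48C_0R$, take $\tau=1/48$ and $T=\lfloor L/(48C_0)\rfloor$. Since $\sqrt2\,e^{-1/4}>1$, this gives $S(n,L)\ge C^{-1}e^{L/C}$.
- If $L<48C_0$, the latter bound follows from $S\ge S_{\rm fix}$ and Theorem 4.1.

Finally, for $\log n\le L<48C_0R$, we have $\sqrt n\,e^{-C\log^2n/L}\le1$ when $C$ is large enough. The second lower bound of the theorem therefore holds in that range too. ∎
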